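# CHANGING THE GAUSS-SEIDEL SPLIT BETWEEN SWEEPS IN LEONTIEF SUBSTITUTION SYSTEMS: A CUBE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

Koehler, Whinston and Wright [7] solve Leontief substitution systems by splitting the basis matrices and iterating on the dual values. They show that when two splits are nested and the iterates increase to the optimum, one split stays ahead of the other at every iteration. In particular, Gauss-Seidel stays ahead of Jacobi. However, each order of the rows gives its own Gauss-Seidel split, and two such splits are in general not nested. Nothing requires the same one to be used in every sweep. This raises a question. How much can be gained by changing the order between sweeps, compared with repeating the best single order?

With $m$ rows, the gain is easily seen to be at most $m$. We show that for systems of equations its largest value is of order $m^{1/3}$, and that substitution is what raises it to $m$. Let $r$ be the number of rows that offer a choice between two or more columns involving other rows. The results are as follows.

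1. Take a bounded Leontief program and a start from which the iterates increase. Any objective value reached by $T$ sweeps in arbitrary orders is reached by one order in $O((r+1)^{2/3}m^{1/3}T/\varepsilon)$ sweeps, up to $\varepsilon$ times a bound on the initial error (Theorem 1).
2. For fixed small $\varepsilon$, this is sharp up to a factor $O(\log^{2/3}(r+2))$. It is sharp up to a constant when $r=0$ and when $r$ is proportional to $m$. Two alternating orders suffice for the lower bounds (Theorem 4).
3. For the equations of an irreducible discounted Markov chain, in the limit as the discount factor tends to one, periodic changes of order improve the best asymptotic rate by a factor of at most $15m^{1/3}$. They can also at most square the advantage of Gauss-Seidel over Jacobi, up to a logarithm. One family of chains attains both the cube root and the square, up to constants (Theorems 2 and 3).

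The order in (1) may depend on the objective, the right-hand side, the start and the sweeps being imitated. No upper bound is claimed for the gain in spectral radius at a fixed discount factor.

## I. Background

Consider the linear program

$$\text{Max } c'x \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1}$$

where $A$ has $m$ rows, $b\ge0$ and $b\ne0$. Each column has exactly one positive element, which we scale to 1. Let $\mathcal A_i\neq\emptyset$ be the set of columns whose positive element is in row $i$. A column $a\in\mathcal A_i$ has the element $-p_{aj}\le 0$ in row $j\ne i$, and we put $p_{ai}=0$.

We call (1) a *bounded Leontief program* if every basis formed by one column from each $\mathcal A_i$ has its transpose in class K, the nonsingular M-matrices. The Jacobi map

$$(Fv)_i=\max_{a\in\mathcal A_i}\Big(c_a+\sum_j p_{aj}v_j\Big)$$

then has a unique fixed point $v^*$. It is an optimal dual solution, and $F^nv\to v^*$ for all $v$ [7, 11]. A vector of ones is denoted by $e$, and $[\,\cdot\,]$ is the indicator of a condition.

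**Definition 1** (Substitution Row)

A column is *linking* if $p_a\neq0$. A row $i$ is a *substitution row* if $\mathcal A_i$ contains at least two linking columns. The number of substitution rows is $r$.

Systems of equations and optimal stopping problems have $r=0$.

**Definition 2** (Sweep)

Let $\sigma$ be a linear order $\prec$ of the rows. An arc $(i,j)$ is *forward* if $i\prec j$ and *backward* if $j\prec i$. The Gauss-Seidel sweep $S_\sigma$ updates the rows from last to first:

$$(S_\sigma v)_i=\max_{a\in\mathcal A_i}\Big(c_a+\sum_{j\succ i}p_{aj}(S_\sigma v)_j+\sum_{j\prec i}p_{aj}v_j\Big). \tag{2}$$

A start $v^0$ is *monotone* if $v^0\le Fv^0$. Updating one row preserves this property, so from a monotone start any sequence of sweeps increases and stays below $v^*$. Moreover $Fv^0\le S_\sigma v^0\le F^mv^0$. Hence any one order matches $T$ arbitrary sweeps within $mT$ sweeps. This is the bound $m$ mentioned above.

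**Definition 3** (Stages)

Given orders $\sigma_1,\sigma_2,\dots$, divide a walk on the rows into *stages*. Stage $t$ lasts up to and including its first step that is backward in $\sigma_t$. We write $\prec_t$ for the order $\sigma_t$.

No row is left twice in one stage. Suppose that $\sum_jp_{aj}\le1$ for all $a$. Let a walk at row $i$ choose $a\in\mathcal A_i$, earn $c_a$, and move to $j$ with probability $p_{aj}$, dying with the remaining probability. Induction on (2) shows that

$$(S_{\sigma_1}\cdots S_{\sigma_T}0)_i=\text{the largest expected earnings in $T$ stages from row } i. \tag{3}$$

The maximum is attained by a policy that depends only on the row and the stage.

The choice of a single order has been studied since Varga [10]. Greenberg and Vanderbei [3] give probabilistic interpretations of Gauss-Seidel, of which (3) is an instance, and an ordering heuristic. Hackbusch and Probst [4] construct downwind orders for convection problems. Alternating orders are used by Yen [12] for shortest paths and in fast sweeping [13].

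The closest comparison of fixed and changing orders is by Oswald and Zhou [8]. For positive semidefinite systems, they show that some fixed order satisfies, up to constants, the error bound they prove for random reshuffling. Tu et al. [9] separate fixed from random *blocks* for positive definite systems. We know of no earlier general bound below $m$ for the gain considered here, and of no earlier determination of its order for class K equations.

## II. Changing Splits and Convergence Speed

**Theorem 1**

Let (1) be a bounded Leontief program with $m$ rows and $r$ substitution rows. Let $v^0$ be a monotone start, and let $u>0$ satisfy $A'u\ge0$ and $v^*\le v^0+u$. Let $v$ be obtained from $v^0$ by $T$ sweeps in arbitrary orders. Then there is an order $\sigma$ such that, for every $k\ge1$,

$$b'S_\sigma^kv^0\ \ge\ b'v-25\,(r+1)^{2/3}m^{1/3}\,\frac Tk\;b'u .$$

Such a $u$ always exists: take a large multiple of the fixed point of $F$ for $c=e$. For a system of equations with $v^*>v^0$ one may take $u=v^*-v^0$. The last term is then $25m^{1/3}T/k$ times the initial gap in the objective.

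The proof looks for an order in which the optimal walk in (3) takes few backward steps. Each row will take its place from a stage in which it is likely to be visited. The first lemma coordinates these choices by the correlated sampling of Broder [2] and of Kleinberg and Tardos [6].

**Lemma 1** (Merging Orders)

Let $\sigma_1,\dots,\sigma_T$ be orders of a finite set. Let $f_t(j)\ge0$, with $\sum_tf_t(j)>0$ for every $j$. There is a random order $\sigma$ such that, for all $i\ne j$,

$$\Pr\{(i,j)\text{ is backward in }\sigma\}\le\frac{\sum_t\big(f_t(j)-f_t(i)[i\prec_tj]\big)^+}{\sum_tf_t(j)} .$$

**Proof**

Draw independent pairs $(t,\theta)$ uniformly from $\{1,\dots,T\}\times(0,\max f)$. A pair *captures* $j$ if $\theta<f_t(j)$. Assign each element to the first pair that captures it. List the elements in the sequence of their pairs, and order those assigned to the same pair $(t,\theta)$ by $\sigma_t$.

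The pair assigned to $j$ is uniform among the pairs that capture $j$. If it also captures $i$, and $i\prec_tj$, then $i$ precedes $j$. The displayed ratio is the probability that this condition fails.

Q.E.D.

We must now bound how much the relative likelihood of a stage varies along arcs. Within one stage it is obtained by repeated averaging. The next lemma gives two bounds for such a process. Part (a) is a discrete local-time estimate. Part (b) is related to the weight lemma of Braverman, Rao, Raz and Yehudayoff [1]. The cube root comes from combining the two.

**Lemma 2** (Variation of Averages)

For $1\le i<j\le n$ let $w_{ij}\ge0$, and for $1\le j\le n$ let $y_j>0$, $h_j\ge0$ and $\alpha_j\ge0$. Suppose that $\sum_j\alpha_j\le\mu$ and that, for each $j$,

(i) $\sum_{i<j}w_{ij}\le y_j$ and $\sum_{k>j}w_{jk}\le y_j$;

(ii) $y_jh_j\le\alpha_j+\sum_{i<j}w_{ij}h_i$;

(iii) $y_jh_j+\sum_{i<j<k}w_{ik}h_i\le1$.

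Put $h_0=0$, $w_{0j}=y_j-\sum_{1\le i<j}w_{ij}$ and $U_j=\sum_{0\le i<j}w_{ij}(h_j-h_i)^+$. Then for every $\lambda>0$,

$$\text{(a)}\quad\sum_{j:\,h_j\le\lambda}\frac{U_j^2}{y_j}\le2\mu\lambda,\qquad\qquad\text{(b)}\quad\sum_{j:\,h_j>\lambda}y_jU_j\le\frac{4\mu}{\lambda}.$$

Consequently, if exactly $n_\lambda$ indices satisfy $\lambda<h_j\le2\lambda$, then the sum of $U_j$ over them is at most $(16\mu^2n_\lambda)^{1/3}$.

**Proof**

For $\theta\ge0$ define

$$\Delta_j(\theta)=\alpha_j+\sum_{0\le i<j}w_{ij}(h_i-\theta)^+-y_j(h_j-\theta)^+ .$$

If $\theta\le h_j$, then (ii) gives $\Delta_j(\theta)\ge\sum_{0\le i<j}w_{ij}(\theta-h_i)^+$. The right side is nonnegative, has slope at most $y_j$, and equals $U_j$ at $\theta=h_j$. For $\theta\ge h_j$, the function $\Delta_j$ is nonnegative and has slope at least $-y_j$. Hence

$$\Delta_j(\theta)\ge\big(U_j-y_j|\theta-h_j|\big)^+\qquad(\theta\ge0). \tag{4}$$

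*Part (a).* By (i), $\sum_j\Delta_j(\theta)\le\mu$ for each $\theta$. Since $U_j\le y_jh_j$, inequality (4) gives $\int_0^{h_j}\Delta_j\ge U_j^2/(2y_j)$. Integrating the sum over $[0,\lambda]$ proves (a).

*Part (b).* Put $\Phi_0=0$ and

$$\Phi_j(\theta)=\sum_{1\le i\le j<k}w_{ik}(h_i-\theta)^+,\qquad\Psi_j(\theta)=y_j(h_j-\theta)^++\sum_{1\le i<j<k}w_{ik}(h_i-\theta)^+ .$$

Then $0\le\Phi_j\le\Psi_j$ and $\Phi_{j-1}+\alpha_j=\Psi_j+\Delta_j$. For $\xi\ge0$ write $\Phi^*(\xi)=\min_{\theta\ge0}\{\xi\theta+\Phi(\theta)\}$, and let

$$\delta_j(\xi)=(\Psi_j+\Delta_j)^*(\xi)-\Psi_j^*(\xi)\ \ge0 .$$

We have $\delta_j\le\alpha_j+\Phi_{j-1}^*-\Phi_j^*$. Summing over $j$ gives

$$\sum_j\delta_j(\xi)\le\mu\qquad\text{for every }\xi\ge0. \tag{5}$$

Fix $j$ with $h_j>\lambda$. Let $\xi_j$ be the sum of the $w_{ik}$ with $i<j<k$ and $h_i>h_j$. By (iii), $(\xi_j+y_j)h_j\le1$, so the interval $[\xi_j,\xi_j+y_j]$ lies in $[0,1/\lambda]$.

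Take $\xi=\xi_j+sy_j$ with $0\le s\le1$. The function $\xi\theta+\Psi_j(\theta)$ has slope at least $sy_j$ to the right of $h_j$, and at most $-(1-s)y_j$ to the left. It is therefore minimized at $h_j$, and exceeds its minimum by at least $\min(s,1-s)\,y_j|\theta-h_j|$. Adding (4) gives

$$\delta_j(\xi)\ge\min(s,1-s)\,U_j .$$

Thus $\int_0^{1/\lambda}\delta_j\ge y_jU_j/4$. Integrating (5) over $[0,1/\lambda]$ proves (b).

Finally, write $U_j=(U_j^2/y_j)^{1/3}(y_jU_j)^{1/3}\cdot1$. Apply Hölder's inequality, using (a) at $2\lambda$ and (b) at $\lambda$.

Q.E.D.

The next lemma says that a sum of $T$ acyclic unit flows has a light feedback arc set, provided all the flows branch in the same proportions.

**Lemma 3** (Backward Flow)

Let $V$ have at most $m$ elements. Let $(p_{ij})$ be a nonnegative matrix on $V$ with zero diagonal and row sums at most 1. Let $\sigma_1,\dots,\sigma_T$ be orders of $V$, and let $\nu_t,\alpha_t\ge0$ be vectors with $g=\sum_t\nu_t>0$. Suppose that for all $t$ and $j$,

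$$\nu_t(j)\le\alpha_t(j)+\sum_{i\prec_tj}\nu_t(i)p_{ij},\qquad\sum_i\alpha_t(i)\le\mu, \tag{6}$$

$$\nu_t(j)+\sum_{i\prec_tj\prec_tk}\nu_t(i)p_{ik}\le1, \tag{7}$$

$$\sum_ig_ip_{ij}\le g_j . \tag{8}$$

Then there is an order $\sigma$ of $V$ such that

$$\sum_{(i,j)\text{ backward in }\sigma}g_ip_{ij}\le15\,\mu^{2/3}m^{1/3}\,T .$$

**Proof**

Put $y=g/T$, $w_{ij}=y_ip_{ij}$ and $h_t(j)=\nu_t(j)/y_j$. For each $j$, the average of $h_t(j)$ over $t$ is 1. For each $t$, Lemma 2 applies when $V$ is numbered by $\sigma_t$ and only the forward arcs are kept. Denote its quantities $U_j$ by $U_{t,j}$.

Use Lemma 1 with $f_t=(h_t-\frac12)^+$, so that $\sum_tf_t(j)\ge T/2$. The term $(f_t(j)-f_t(i)[i\prec_tj])^+$ vanishes unless $h_t(j)>\frac12$. It is at most $(h_t(j)-h_t(i))^+$ on a forward arc, and at most $h_t(j)$ on a backward arc. By (8), the backward arcs into $j$ have total weight at most the number $w_{0j}$ of Lemma 2. Therefore

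$$E\sum_{(i,j)\text{ backward in }\sigma}g_ip_{ij}\ \le\ 2\sum_t\ \sum_{j:\,h_t(j)>1/2}U_{t,j}. \tag{9}$$

For $l\ge0$ let $\lambda_l=2^{l-1}$. Let $n_l$ be the average over $t$ of the number of $j$ with $\lambda_l<h_t(j)\le2\lambda_l$. Then $\sum_l\lambda_ln_l\le m$, and Hölder's inequality gives

$$\sum_ln_l^{1/3}\le m^{1/3}\Big(\sum_l\lambda_l^{-1/2}\Big)^{2/3}\le(25m)^{1/3}.$$

By Lemma 2 and the concavity of the cube root, the right side of (9) is at most $2T(400\mu^2m)^{1/3}\le15\mu^{2/3}m^{1/3}T$.

Q.E.D.

**Proof of Theorem 1**

*(i) Normalization.* Change variables from $v_i$ to $(v_i-v_i^0)/u_i$, and replace $b_i$ by $b_iu_i/b'u$. This commutes with every sweep and leaves $r$ unchanged. We may thus assume that $v^0=0$, that all iterates lie between $0$ and $e$, that $\sum_jp_{aj}\le1$, and that $b$ is a probability vector.

Write $v=S_{\sigma_1}\cdots S_{\sigma_T}0$. Start the optimal walk of (3) from the distribution $b$, with a policy depending on the row and the stage. It takes at most $mT$ steps and has expected earnings $b'v$.

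*(ii) Reduction to backward steps.* Fix any order $\sigma$. Let $Z$ be the number of steps of this walk that are backward in $\sigma$. We claim that

$$b'S_\sigma^k0\ge b'v-\Pr\{Z\ge k\}\ge b'v-EZ/k . \tag{10}$$

When the walk is at row $i$ and has taken $l\le k$ such steps, add $(S_\sigma^{k-l}0)_i$ to its earnings so far. Add nothing if it has died. Stop when the walk ends or $l=k$. By (2), this process is a supermartingale, and the added term is nonnegative.

Hence $b'S_\sigma^k0$ is at least the expected earnings up to the stopping time. The remaining earnings are zero unless $Z\ge k$. In that case their conditional expectation is a component of an iterate, and so is at most 1. This proves (10).

*(iii) The flows.* Call a row *ordinary* if it is not a substitution row. For an ordinary row $i$, let $\nu_t(i)$ be the probability that the walk uses a linking column of $i$ in stage $t$. Let $g=\sum_t\nu_t$, and let $V$ be the set of ordinary rows with $g_i>0$. For $i\in V$, let $p_{ij}$ be the elements of its one linking column.

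Let $\alpha_t(j)$ be the probability that $j$ is the first row of stage $t$, or is reached within that stage by a forward step from a substitution row. Then (6) holds with $\mu=r+1$. Inequality (7) holds because its terms are probabilities of disjoint events.

Inequality (8) may fail slightly, because the walk can end at $j$. Let $d_j$ be the probability that it uses a nonlinking column at $j$, or arrives at $j$ on completing stage $T$. Then

$$\sum_jd_j\le1,\qquad\sum_{i\in V}g_ip_{ij}\le g_j+d_j .$$

Put $\eta_j=g_j/(g_j+d_j)$. Replace $p_{ij}$ by $\eta_jp_{ij}$, and $\alpha_t(j)$ by $\alpha_t(j)+(1-\eta_j)\nu_t(j)$. Now (7) and (8) hold. So does (6), with $\mu=r+2$, because $(1-\eta_j)\nu_t(j)\le d_j$. The total flow removed from the arcs is at most $\sum_j(1-\eta_j)(g_j+d_j)\le1$.

*(iv) The order.* Order $V$ by Lemma 3, and put all other rows after $V$. A backward step either joins two rows of $V$ or leaves a substitution row. There are at most $rT$ steps of the second kind. Thus

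$$EZ\le15(r+2)^{2/3}m^{1/3}T+1+rT\le25(r+1)^{2/3}m^{1/3}T .$$

Together with (10), this proves the theorem.

Q.E.D.

## III. Applications

We first consider asymptotic rates for discounted Markov chains. Let $Q$ be an irreducible stochastic matrix of order $m\ge2$, with zero diagonal and stationary distribution $\pi$. The equations $(I-\gamma Q)v=c$, with $0<\gamma<1$, have Jacobi spectral radius $\gamma$.

An order $\sigma$ divides $Q$ into a forward part $Q_f$ and a backward part $Q_b$. Its Gauss-Seidel matrix is

$$G_\sigma(\gamma)=(I-\gamma Q_f)^{-1}\gamma Q_b .$$

Write $\rho$ for the spectral radius. For a list $\Sigma=(\sigma_1,\dots,\sigma_T)$ that is repeated periodically, put

$$\kappa(\Sigma)=\limsup_{\gamma\uparrow1}\frac{\ln\rho\big(G_{\sigma_1}(\gamma)\cdots G_{\sigma_T}(\gamma)\big)}{T\ln\gamma}.$$

This is the number of Jacobi iterations that one sweep is worth. Let $\kappa_{\rm fix}$ be its maximum over single orders, and $\kappa_{\rm var}$ its supremum over all finite lists.

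**Theorem 2**

For every such $Q$,

$$\kappa_{\rm var}\le15\,m^{1/3}\,\kappa_{\rm fix}\qquad\text{and}\qquad\frac{\kappa_{\rm var}}{\ln(e\,\kappa_{\rm var})}\le3\,\kappa_{\rm fix}^2 .$$

(Inside logarithms, $e$ is Euler's number.)

**Proof**

*(i) A single order.* Let $\beta(\sigma)=\pi'Q_be>0$ be the stationary backward flow. The number $\lambda=\rho(G_\sigma(\gamma))$ satisfies $\rho(Q_f+Q_b/\lambda)=1/\gamma$. The function $s\mapsto\ln\rho(Q_f+\exp(s)Q_b)$ is strictly increasing and vanishes at 0, where its derivative is $\beta(\sigma)$. Hence

$$\kappa(\sigma)=1/\beta(\sigma)\ge1 .$$

*(ii) A periodic list.* The matrices $G_\sigma(1)$ are stochastic. Start the chain $Q$ from a stationary distribution $\alpha_1$ of $G_{\sigma_1}(1)\cdots G_{\sigma_T}(1)$. Let $\alpha_t$ be its distribution at the start of stage $t$, so that $\alpha_{T+1}=\alpha_1$. Let $\nu_t(i)$ be the probability that it leaves $i$ in stage $t$.

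Then $\nu_t'Q=\nu_t'-\alpha_t'+\alpha_{t+1}'$. It follows that $\sum_t\nu_t=N\pi$, where $N$ is the expected number of steps in $T$ stages. If $n$ periods take $N_n$ steps, Jensen's inequality gives

$$\alpha_1'\big(G_{\sigma_1}(\gamma)\cdots G_{\sigma_T}(\gamma)\big)^ne=E\gamma^{N_n}\ge\gamma^{nN}.$$

Therefore

$$\rho\big(G_{\sigma_1}(\gamma)\cdots G_{\sigma_T}(\gamma)\big)\ge\gamma^N,\qquad\kappa(\Sigma)\le N/T. \tag{11}$$

Conditions (6)–(8) hold with $\mu=1$. Lemma 3 gives an order with $N\beta(\sigma)\le15m^{1/3}T$, which proves the first inequality.

*(iii) The second inequality.* Let $(\tau,X)$ equal $(t,i)$ with probability $\nu_t(i)/N$, and let $X'$ be one step of $Q$ from $X$. Let $B$ indicate that this step is backward in $\sigma_\tau$, and put $\tau'=\tau+B$ modulo $T$. Then $(\tau',X')$ has the same law as $(\tau,X)$, and $\Pr\{B=1\}=s$, where $s=T/N$.

Let $H$ denote entropy. Given $X$, the variables $\tau$ and $X'$ are independent. Also, $\tau$ is determined by $\tau'$ and $B$. Hence

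$$H(\tau'\mid X')-H(\tau'\mid X,X')=H(\tau\mid X,X')-H(\tau'\mid X,X')\le H(B)\le s\ln(e/s). \tag{12}$$

Let $f_t(j)=\Pr\{\tau=t\mid X=j\}$, which also equals $\Pr\{\tau'=t\mid X'=j\}$. We have

$$\Pr\{\tau'=t\mid X=i,X'=j\}=f_t(i)[i\prec_tj]+\Pr\{\tau'=t,B=1\mid X=i,X'=j\}.$$

The bound of Lemma 1 for the arc $(i,j)$ is therefore at most the sum of two terms. One is $\Pr\{B=1\mid X=i,X'=j\}$. The other is the total variation distance between the law of $\tau'$ given $(X,X')=(i,j)$ and its law given $X'=j$.

The left side of (12) is the mean relative entropy between these two laws. By the inequalities of Pinsker and Jensen, some order satisfies

$$\beta(\sigma)\le s+\sqrt{\tfrac12s\ln(e/s)}\le\sqrt{3s\ln(e/s)} .$$

Thus $x/\ln(ex)\le3\kappa_{\rm fix}^2$ at $x=N/T$. This function is nondecreasing for $x\ge1$, so (11) completes the proof.

Q.E.D.

Both exponents in Theorem 2 are attained by an upwind scheme on a periodic grid.

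**Theorem 3**

For each positive multiple $D$ of 8 there is such a matrix $Q$, of order $m=D^3$ and with two nonzero elements per row, with the following properties for all $0<\gamma<1$.

(i) Every order has $\rho(G_\sigma(\gamma))\ge\gamma^{2D}$.

(ii) Two particular orders have $\rho\big(G_{\sigma_1}(\gamma)G_{\sigma_2}(\gamma)\big)^2\le\frac12\big(1+\gamma^{D^2/32}\big)$.

In particular, $\kappa_{\rm fix}\le2D$ and $\kappa_{\rm var}\ge D^2/256$.

**Proof**

A row is a pair $(l,x)$, with *layer* $l$ taken modulo $D^2$ and *position* $x$ taken modulo $D$. The chain moves

$$(l,x)\to(l,x+1)\qquad\text{or}\qquad(l,x)\to(l+1,x-1), \tag{13}$$

each with probability $\frac12$. It is irreducible and doubly stochastic, and its position performs a simple random walk.

*Part (i).* Each layer is a directed cycle whose arcs carry flow $1/(2m)$. Every order has a backward arc in each layer, so $\beta(\sigma)\ge1/(2D)$. For a single order, the number $N$ in (11) satisfies $N\beta(\sigma)=1$. This gives (i).

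*Part (ii).* List the layers as $0,\dots,D^2-1$, and list the positions in each layer as $z,z+1,\dots,z-1$. Call this the order *cut at* $z$. Its backward arcs are the arcs $(l,z-1)\to(l,z)$ and the arcs from the last layer to the first. Let $\sigma_1$ and $\sigma_2$ be cut at $0$ and $D/2$.

Put $N=D^2/32$, and start the chain at any row. By Kolmogorov's inequality, with probability at least $\frac12$ the position stays at distance less than $D/4$ from its initial value for $N$ steps. In that event it misses at least one of $0$ and $D/2$.

During these steps, a stage whose cut is missed can end only by a passage from the last layer to the first. There is at most one such passage, since $N<D^2$. But four alternating stages include two with that cut. So, with probability at least $\frac12$, four stages take more than $N$ steps. Every row sum of $(G_{\sigma_1}(\gamma)G_{\sigma_2}(\gamma))^2$ is therefore at most $\frac12(1+\gamma^N)$.

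Q.E.D.

We now turn to discounted Markov decisions, to show that Theorem 1 has the right dependence on both $m$ and $r$. Give each column a probability distribution $Q_a$ on the other rows, and put $p_a=\gamma Q_a$ and $c_a=1-\gamma$. Let $b$ be a unit vector. We call this a *unit program*. It has $v^*=e$, and Theorem 1 applies with $v^0=0$ and $u=e$.

**Theorem 4**

There is an absolute constant $c_0>0$ with the following property. For all $m\ge512$ and $0\le r\le m$, there are a unit program with at most $m$ rows and at most $r$ substitution rows, and a number $T$, such that:

(i) $T$ sweeps from $0$, alternating between two orders, give $b'v>\frac12$;

(ii) every order $\sigma$ has $b'S_\sigma^k0<\frac14$ whenever

$$k\le c_0\,T\,\max\Big\{r,\ \frac{(r+1)^{2/3}m^{1/3}}{\ln^{2/3}(r+2)}\Big\}.$$

**Proof**

*(i) A criterion.* By (3), an iterate of a unit program is the largest value of $E(1-\gamma^n)$, where $n$ is the number of steps that the undiscounted walk takes in the available stages. Suppose the following hold.

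- **(A)** With two alternating orders, some policy takes at least $N$ steps in four stages with probability at least $\frac12$, from every row.
- **(B)** For every single order and every policy, the expected number of steps in $k$ stages from $b$ is at most $Lk+C$, where $C$ does not depend on $k$.

Let $n_0$ be the least integer with $(\frac12(1+\gamma^N))^{n_0}<\frac12$, and put $T=4n_0$. By (A), conclusion (i) holds. As $\gamma\uparrow1$, we have $(1-\gamma)n_0\to2\ln2/N$. By (B), every $k\le NT/(24L)$ satisfies

$$b'S_\sigma^k0\le(1-\gamma)(n_0N/6+C)\to\tfrac13\ln2<\tfrac14 .$$

It therefore suffices to find examples in which $N/L$ has the required order.

*(ii) No substitution.* The chain of Theorem 3 satisfies (A) with $N=D^2/32$. For a fixed order, choose a vector $\phi$ with $\phi-Q\phi=Q_be-\beta(\sigma)e$. This is possible because the right side has mean zero under $\pi$. Optional stopping at the end of stage $k$ gives

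$$\beta(\sigma)\,En\le k+\max\phi-\min\phi .$$

So (B) holds with $L=2D$. Taking $D$ as large as possible gives $N/L=\Omega(m^{1/3})$, which settles $r\le30$. From now on let $r\ge31$ and $q=\lfloor(r+1)/2\rfloor\ge16$.

*(iii) A path.* Take rows $z_0,\dots,z_q$, with deterministic columns $z_{s-1}\to z_s$ and $z_s\to z_{s-1}$. Alternating the two natural orders gives (A) with $N=q$. This is the familiar advantage of two-way sweeps [12, 13].

Under one order, crossings of each segment alternate in direction, and one of the two directions is backward. So $k$ stages contain at most $2k+q$ steps, and $N/L=\Omega(r)$.

*(iv) A path of cylinders.* Let $\Lambda=\ln(36q)$. Take an integer $\ell\ge2\Lambda$, and put $D=4\lceil\sqrt{8\ell\Lambda}\,\rceil$.

Between $z_{s-1}$ and $z_s$ insert a *cylinder* $C_s$ and an exit row $\omega_s$. The cylinder has layers $1,\dots,\ell$, positions modulo $D$, and transitions (13). A move to layer $\ell+1$ goes to $\omega_s$. The other columns are as follows.

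- Column $R_s$, at $z_{s-1}$, goes to $z_s$ with probability $\frac12$. Otherwise it enters the first layer of $C_s$ at a uniform position in $\{0,\dots,D/2-1\}$.
- Column $L_s$, at $z_s$, goes to $z_{s-1}$ with probability $\frac12$. Otherwise it enters the first layer of $C_s$ at a uniform position in $\{D/2,\dots,D-1\}$.
- Row $\omega_s$ has two deterministic columns, one to $z_{s-1}$ and one to $z_s$.

There are $2q-1\le r$ substitution rows. Let $b$ be the unit vector at $z_0$.

*Verification of (A).* The rightward order is $z_0,C_1,\omega_1,z_1,\dots,z_q$, with each cylinder cut at $3D/4$. The leftward order is $z_q,C_q,\omega_q,z_{q-1},\dots,z_0$, with each cylinder cut at $D/4$. In both orders the layers of a cylinder are listed as $1,\dots,\ell$. Whenever there is a choice, the policy moves in the direction of the current stage.

Call a full or partial passage through a cylinder *bad* if its displacement in position reaches $D/4$ in absolute value. A passage lasts more than $4\ell$ steps with probability at most $\exp(-\ell/2)$. By Hoeffding's inequality in its maximal form [5], it is bad with probability at most

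$$\exp(-\ell/2)+2\exp\big(-D^2/(128\ell)\big)\le\frac1{12q}.$$

So with probability at least $\frac34$, none of the first $2q+1$ passages is bad.

Suppose this happens. Every position is at distance at least $D/4$ from one of the two cuts, so an initial partial passage ends at most one stage. A passage entered through $R_s$ misses $3D/4$, and one entered through $L_s$ misses $D/4$. The walk therefore reaches an end of the path within the first two stages. It turns there, and travels the whole path within the next stage.

On that trip it has $q$ independent chances, each of probability $\frac12$, to enter a cylinder. By Chebyshev's inequality, fewer than $q/4$ succeed with probability at most $4/q\le\frac14$. Each passage takes at least $\ell$ steps. Hence (A) holds with $N=q\ell/4$.

*Verification of (B).* Fix an order and a policy. Run the walk for $k$ stages, and then continue until it is at one of the rows $z_s$. This adds at most $2\ell+1$ steps in expectation.

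Let $n_s^R$ and $n_s^L$ be the expected numbers of uses of $R_s$ and $L_s$, and let $n_s$ be their sum. Each use crosses segment $s$ with probability at least $\frac12$, and crossings alternate in direction. Thus $n_s^R/2\le n_s^L+1$ and $n_s^L/2\le n_s^R+1$. It follows that

$$\min(n_s^R,n_s^L)\ge(n_s-2)/3 .$$

Every position of the first layer of $C_s$ is therefore entered from outside at least $(n_s-2)/(3D)$ times in expectation. By rotational symmetry, one entry at each position produces one expected traversal of each arc within each layer. Each layer contains a backward arc. Hence

$$\sum_s\frac{\ell\,(n_s-2)}{3D}\le k+2\ell+1 .$$

The expected number of steps is $(\ell+\frac32)\sum_sn_s\le2\ell\sum_sn_s$. So (B) holds with $L=6D$.

*(v) Choice of $\ell$.* Since $D\le16\sqrt{\ell\Lambda}$, the example in (iv) has at most $17q\,\ell^{3/2}\Lambda^{1/2}$ rows. Put

$$\ell=\big\lfloor(m/(17q))^{2/3}\Lambda^{-1/3}\big\rfloor .$$

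If $\ell\ge2\Lambda$, that example has at most $m$ rows and gives

$$N/L=\Omega\big(q\sqrt{\ell/\Lambda}\,\big)=\Omega\big(q^{2/3}m^{1/3}\Lambda^{-2/3}\big).$$

If $\ell<2\Lambda$, then $q^{2/3}m^{1/3}\Lambda^{-2/3}=O(q)$, and the path in (iii) already suffices. Use whichever available example has the larger ratio.

Q.E.D.

These lower bounds do not depend on ties among optimal columns. Lower $c_a$ slightly on all but one column of each substitution row. Then $v^*$ is unchanged and each row has a unique optimal column, while both conclusions of Theorem 4 persist.

## IV. Computational Example

The two sources of gain can be seen in short calculations.

For substitution, take the path with five rows and $\gamma=0.9$. The error in row $i$ has the form $0.9^{\,n_i}$. An update replaces $n_i$ by one plus the largest exponent of a neighbor. Starting from $v^0=0$, the exponents are:

| Sweep | Always updating $1,\dots,5$ | Alternating directions |
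|---|---|---|
| 1 | 1, 2, 3, 4, 5 | 1, 2, 3, 4, 5 |
| 2 | 3, 4, 5, 6, 7 | 9, 8, 7, 6, 5 |
| 3 | 5, 6, 7, 8, 9 | 9, 10, 11, 12, 13 |
| 4 | 7, 8, 9, 10, 11 | 17, 16, 15, 14, 13 |

Alternation gains four per sweep. By part (iii) of the last proof, no single order gains more than two per sweep in the long run. The maximizing columns change from one sweep to the next, which is why Lemma 3 cannot be applied to these rows.

For the gain without substitution, consider the position alone in (13). For illustration, disregard the passages from the last layer to the first. With the cut at $0$, let $E(d)$ be the expected length of a stage begun at position $d$. The first-step equations have the solution

$$E(d)=2D+(D-2)d-d^2,\qquad0\le d\le D-1 .$$

With a fixed cut, each stage after the first begins just past that cut, and lasts $E(0)=2D$ steps on average. With two opposite cuts, each such stage begins half a circle away, and lasts $E(D/2)=D+D^2/4$ steps on average. For $D=100$, these figures are 200 and 2600. The two methods use the same data, do the same arithmetic per sweep, and store the same single vector.

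## REFERENCES

1. Braverman, M., A. Rao, R. Raz and A. Yehudayoff, "Pseudorandom Generators for Regular Branching Programs," SIAM Journal on Computing, 43, 2014, pp. 973-986.

2. Broder, A. Z., "On the Resemblance and Containment of Documents," Proceedings of Compression and Complexity of Sequences, 1997, pp. 21-29.

3. Greenberg, A. G. and R. J. Vanderbei, "Quicker Convergence for Iterative Numerical Solutions to Stochastic Problems: Probabilistic Interpretations, Ordering Heuristics, and Parallel Processing," Probability in the Engineering and Informational Sciences, 4, 1990, pp. 493-521.

4. Hackbusch, W. and T. Probst, "Downwind Gauss-Seidel Smoothing for Convection Dominated Problems," Numerical Linear Algebra with Applications, 4, 1997, pp. 85-102.

5. Hoeffding, W., "Probability Inequalities for Sums of Bounded Random Variables," Journal of the American Statistical Association, 58, 1963, pp. 13-30.

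6. Kleinberg, J. and É. Tardos, "Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields," Journal of the ACM, 49, 2002, pp. 616-639.

7. Koehler, G. J., A. B. Whinston and G. P. Wright, "The Solution of Leontief Substitution Systems Using Matrix Iterative Techniques," Discussion Paper No. 68, January 1974.

8. Oswald, P. and W. Zhou, "Random Reordering in SOR-Type Methods," arXiv:1510.04727.

9. Tu, S., S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan and B. Recht, "Breaking Locality Accelerates Block Gauss-Seidel," arXiv:1701.03863.

10. Varga, R. S., "Orderings of the Successive Overrelaxation Scheme," Pacific Journal of Mathematics, 9, 1959, pp. 925-939.

11. Veinott, A. F., Jr., "Discrete Dynamic Programming with Sensitive Discount Optimality Criteria," Annals of Mathematical Statistics, 40, 1969, pp. 1635-1660.

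12. Yen, J. Y., "An Algorithm for Finding Shortest Routes from All Source Nodes to a Given Destination in General Networks," Quarterly of Applied Mathematics, 27, 1970, pp. 526-530.

13. Zhao, H., "A Fast Sweeping Method for Eikonal Equations," Mathematics of Computation, 74, 2005, pp. 603-627.
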